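\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathsf W_2}
\newcommand{\Lt}{\mathbb L_2}
\newcommand{\g}{\mathsf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Sample}{\mathsf{Sample}}

\title{In-Place Sampling of Well-Conditioned Log-Concave Densities\\
with Subpolynomially Many Gradient Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a density proportional to $e^{-f}$ on $\RR^p$ when
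storage is limited. The potential is $m$-strongly convex and $M$-smooth, with
$\kappa=M/m$, and a point within $\sqrt{p/m}$ of its minimizer is known. For
every $\delta\in(0,1]$ we give a sampler that reaches Wasserstein error
$\eps\sqrt{p/m}$ after $C_\delta\,\kappa(\kappa/\eps)^\delta$ gradient
evaluations. Between evaluations it keeps at most
$(1+\delta)\log_2(1/\eps)+3\log_2\kappa+C_\delta$ bits per coordinate. Merely
holding a sample of this accuracy takes $\log_2(1/\eps)$ bits per coordinate in
the worst case. For bounded $\kappa$, a subpolynomial number of evaluations is
therefore achievable within asymptotically the memory of the output, uniformly
in the dimension.
\end{abstract}

\section{Introduction}

A first-order algorithm consumes time, processors and storage. In high
dimension, storage may run out first, since every auxiliary vector is as large
as the model itself. The conflict between memory and gradient evaluations has
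been studied closely in convex optimization \cite{WS,MSSV}. For
well-conditioned minimization there is no such conflict: gradient descent keeps
one vector and converges geometrically.

For sampling, economy of storage has so far come with a polynomial cost in the
accuracy. Fix the condition number, ask for Wasserstein error $\eps\sqrt{p/m}$,
and ignore logarithms. Langevin Monte Carlo keeps one vector and uses
$\eps^{-1}$ gradients \cite{PW}. With a few more vectors, the kinetic
randomized midpoint method uses $\eps^{-2/3}$ \cite{SL}, and the exponential
midpoint method uses $\eps^{-1/2}$ \cite{Mid}. Smoothed Picard Hamiltonian
Monte Carlo uses $\eps^{-1/3}$, with polylogarithmically many collocation
vectors \cite{Picard}.

Parallel Langevin schemes \cite{SL,ACV,YD} reduce the running time to a
polylogarithm of $1/\eps$. Yu and Dalalyan \cite{YD} show that
$R\asymp\eps^{-1}+(\sqrt\kappa/\eps)^{2/3}$ parallel units suffice. They also
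observe that the method then holds $R$ vectors of length $p$, which can rule it
out even when the processors are available. More recently, OpenAI \cite{OAI}
proved that $p^{o(1)}$ evaluations give constant total variation error when
$\kappa=2$, in a model that places no restriction on the computation between
queries. This leaves the following question.

\smallskip
\textit{How much storage does a sampler need in order to avoid a polynomial
number of gradient evaluations?}
\smallskip

We show that, for bounded $\kappa$, the space occupied by the output is
asymptotically enough. There are two contributions.
\begin{itemize}
\item \textbf{Sampling in place.} Theorem~\ref{thm:main} gives a sequential
sampler with $\kappa(\kappa/\eps)^{o(1)}$ evaluations, independently of $p$.
For bounded $\kappa$ its memory is $(1+o(1))\,p\log_2(1/\eps)$ bits as
$\eps\to0$. This is optimal, including the leading constant, among samplers
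that store their output.
\item \textbf{Sampling through a noisy memory.} Theorem~\ref{thm:noisy} gives a
recursive sampling procedure that stays accurate although every vector it
stores is corrupted by Gaussian noise, typically far larger than the target
accuracy. Such a memory can be simulated with few bits.
\end{itemize}

That a subpolynomial number of evaluations is possible at all is due to
\cite{OAI}. As we recall it, that work also uses a measure-preserving flow to
turn a sampled gradient into its mean plus Gaussian noise, and a recursion on
noisily observed centres. We claim no priority for this plan, and we use no
statement of \cite{OAI}. Picard iteration for a smoothed potential is taken from
\cite{Picard}, the outer chain is the proximal sampler \cite{LST,CCSW}, and the
transport map is that of Kim and Milman \cite{KM}. The lattice lemma is a
standard tool in cryptography \cite{Regev,Peikert}. Charging rounding error to
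the noise of a Langevin sampler was proposed in \cite{ZWD}. What is new here is
a recursion whose entire stack tolerates this treatment, and the memory bound
that results.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and
$\|X\|_{\Lt}=(\E\|X\|^2)^{1/2}$. The Gaussian law with mean $v$ and covariance
$t^2I_p$ is $\N(v,t^2)$, and $\gamma=\N(0,1)$. The letters $\xi,\xi',\xi''$
denote fresh draws from $\gamma$. The Wasserstein-2 distance is $\W$, and a
random vector used as its argument stands for its law.

\section{Limited storage: the model and the main result}

The target is $\pi\propto e^{-f}$. We place the origin at the known initial
point.

\begin{assumption}\label{asm}
The function $f:\RR^p\to\RR$ is $C^2$, with
$mI_p\preccurlyeq\nabla^2f\preccurlyeq MI_p$ for some $0<m\leqslant M$. Its
minimizer satisfies $\|\theta^*\|\leqslant\sqrt{p/m}$. We set $\kappa=M/m$.
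\end{assumption}

As in \cite{WS,MSSV}, we count the information carried from one query to the
next. An \emph{$S$-bit sampler with $N$ evaluations} has a state in
$\{0,1\}^S$. At step $t=1,\dots,N$ it evaluates $\nabla f$ at a point that is a
deterministic function of $t$ and the state. It then draws a new state from a
law that depends only on $t$, the old state and this gradient. The output is a
deterministic function of the last state. These rules may depend on
$(p,m,M,\eps)$, but not otherwise on $f$. Thus the query point, the output, and
any random number needed later must all fit in the $S$ bits.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1]$ there is a constant $C_\delta$ with the following
property. For all $p\geqslant1$, $0<m\leqslant M$ and $\eps\in(0,1)$, there is
an $S$-bit sampler with $N$ evaluations, where
\[
N\leqslant C_\delta\,\kappa\,(\kappa/\eps)^{\delta},\qquad
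S\leqslant p\big\{(1+\delta)\log_2(1/\eps)+3\log_2\kappa+C_\delta\big\},
\]
whose output law $\nu$ satisfies $\W(\nu,\pi)\leqslant\eps\sqrt{p/m}$ for every
$f$ satisfying Assumption~\ref{asm}.
\end{theorem}

Both bounds hold on every execution. The matching lower bound on $S$ is
classical.

\begin{proposition}\label{prop:lower}
If an $S$-bit sampler attains $\W(\nu,\pi)\leqslant\eps\sqrt{p/m}$ for
$f=m\|\cdot\|^2/2$, then $S\geqslant p\log_2(1/\eps)$, whatever the value of
$N$.
\end{proposition}

Indeed, couple the output optimally with $X\sim\pi$. Their mutual information
is at most $S$. By the Gaussian rate--distortion formula
\cite[Chapter~10]{CT}, it is at least $p\log_2(1/\eps)$.

The next section describes the sampler. The remaining proofs are in the
appendices.

\section{Sampling through a noisy memory}

By rescaling, assume $M=1$. Until Section~\ref{sec:finite}, $f$ is any $C^2$
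function with $0\preccurlyeq\nabla^2f\preccurlyeq I_p$. For a centre $y$ and a
scale $\ell\in(0,1/2]$, put
\[
\pi_{y,\ell}(dx)\propto e^{-f(x)-\|x-y\|^2/(2\ell^2)}dx,\qquad
G_\ell(y)=\int\nabla f\,d\pi_{y,\ell},\qquad
\g(y)=\sqrt p+\|\nabla f(y)\|.
\]

\begin{lemma}\label{lem:basic}
The map $G_\ell$ is $1$-Lipschitz. If $X\sim\pi_{y,\ell}$, then
$\|X-y\|_{\Lt}\leqslant2\ell\g(y)$. Consequently
$\|G_\ell(y)-\nabla f(y)\|\leqslant2\ell\g(y)$ and
$\|G_\ell(y)\|\leqslant2\g(y)$. If $f$ is $m$-strongly convex, $m\geqslant0$,
then $\W(\pi_{y,\ell},\pi_{y',\ell})\leqslant\|y-y'\|/(1+m\ell^2)$.
\end{lemma}

We never compute $G_\ell(y)$. Instead, from one noisy observation of $y$, we
draw a Gaussian vector centred at $G_\ell(y)$.

\subsection{Halving the scale}

Let $r=\sqrt3/2$. An \emph{expression} at scale $\ell$ in the variables
$(y,w,z)$ has the form
\begin{equation}\label{eq:expr}
E=(1-\alpha)y+\alpha w+\beta\ell z+\sum_n c_n\,G_{\ell_n}(E^{(n)}),
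\qquad|\alpha|,|\beta|\leqslant1,\quad\ell/2\leqslant\ell_n\leqslant\ell.
\end{equation}
The sum may be empty, and the $E^{(n)}$ are again expressions at scale $\ell$.
We view $E$ as a finite tree, in which repeated subexpressions count as distinct
nodes.

\begin{proposition}\label{prop:half}
For every integer $k\geqslant9$ there are $d_k$ and $C_k$ such that the
following holds for every $\eta>0$ and every $\zeta\leqslant\zeta_0(k,\eta)$.
Put $\Lambda=\lceil\zeta^{-\eta}\rceil$ and $J=5k$. Let
$\zeta<\ell\leqslant\zeta^{4/k}$, and let $s,\psi\in(0,1]$ satisfy
$s\psi\geqslant\zeta^{1/k}$. There exist expressions $E_0,\dots,E_J$ and numbers
$\omega_1,\dots,\omega_J$, with coefficients independent of $f$, $y$ and $p$,
such that:
\begin{enumerate}
\item[(a)] The trees have at most $\Lambda$ nodes in total and at most $d_k$
levels. Each root has $(\alpha,\beta)=(1,0)$. Each node has
$\sum_n|c_n|\leqslant\Lambda\ell/(s\psi)$. Moreover
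$\sum_n|\omega_n|\leqslant C_k\psi$.
\item[(b)] Fix $y$, let $u,z\sim\gamma$ be independent, and set $w=y+r\ell u$.
Then
\begin{gather}
\W\Big(sz+G_{\ell/2}(E_0)+\sum_{n=1}^J\omega_nG_{\ell/2}(E_n),\
\N(G_\ell(y),s^2)\Big)\leqslant\zeta^2\g(y),\label{eq:mean}\\
\W\big(\E[\pi_{E_0,\ell/2}],\ \pi_{y,\ell}\big)\leqslant\zeta^2\g(y).
\label{eq:loc}
\end{gather}
\end{enumerate}
\end{proposition}

Two features matter for storage. Only one gradient term in \eqref{eq:mean} has a
coefficient of order one, so it can be evaluated last, after everything else has
been erased. Also, $y$ does not occur in the linear part of a root. Hence $y$
need not be known with the precision of the finer scales.

\subsection{The recursion}

To \emph{store a vector at level $\varsigma$} means to put it in a cell that can
be read once, and that returns the vector plus independent $\N(0,\varsigma^2)$
noise.

A \emph{dispenser} uses one such cell to turn a vector with law $\N(v,t^2)$ into
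$\Lambda$ independent copies with law $\N(v,4\Lambda t^2)$, delivered on demand.
It does not need to know $v$. Write $q=4\Lambda t^2$. The content $Y$ has
variance $q/n$, where initially $n=4\Lambda$. Put
$\varsigma_n^2=q/(n(n-1))$.
\begin{itemize}
\item Storing $Y$ at level $\varsigma_n$ changes its variance to $q/(n-1)$.
\item To issue a copy, read $Y$, deliver $Y+(n-1)\varsigma_n\xi$, and keep
$Y-\varsigma_n\xi$. These two vectors are jointly Gaussian and uncorrelated,
with variances $q$ and $q/(n-1)$. The kept vector is then stored again.
\end{itemize}
Each operation lowers $n$ by one, so $n\geqslant2\Lambda-1$ throughout. For
$\Lambda\geqslant4$, all levels lie in $[t/\Lambda,t]$.

Fix $k\geqslant9$. For a small working accuracy $\zeta$, set
\begin{gather*}
L=\log_2(1/\zeta),\quad D=8k^2,\quad n_0=k+D+2,\quad\ell_0=\zeta^{4/k},\quad
\psi=\zeta^{2/D},\\
\Lambda=\lceil\zeta^{-\eta}\rceil,\quad B=\Lambda^{2n_0},\quad
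\tau_j=\Lambda^{-j-1},\quad\sigma_j=\psi^{2(k+1-j)}.
\end{gather*}
Since $d_k$ does not depend on $\eta$, we can fix $\eta=\eta(k)>0$ so small
that, for small $\zeta$,
\begin{equation}\label{eq:eta}
B^{4n_0(d_k+4)}\leqslant1/\psi.
\end{equation}
From now on $C$ denotes constants depending on $k$ only, and $\zeta$ is below a
threshold depending on $k$ only.

The procedure $\Grad(j,i,\ell,\tilde y)$ in Algorithm~\ref{alg:grad} expects
$\tilde y\sim\N(y,\ell^2\tau_j^2)$ and aims at $\N(G_\ell(y),\sigma_j^2)$.
\emph{Nominal variances} are computed as if all inputs and recursive outputs had
these laws. The term $sz$ contributes $s^2$, and $\nabla f(\tilde y)$
contributes zero. To \emph{pad} a vector to $t^2$ is to add fresh Gaussian noise
that raises its nominal variance to $t^2$.

\begin{algorithm}[ht]
\small
\caption{Smoothed gradients from a noisy memory}\label{alg:grad}
\begin{algorithmic}[1]
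\Statex $\Grad(j,i,\ell,\tilde y)$:
\State $\Sigma\gets0$, \ $s\gets\sigma_j/\Lambda$.
\While{$j\geqslant1$, $i\geqslant1$ and $\ell>\zeta$}\Comment{one \emph{pass}}
\State Take $E_n$ and $\omega_n$ from Proposition~\ref{prop:half}.
\State $y^\pm\gets\tilde y\pm\ell\tau_j\xi$; \ $w\gets y^+$ padded to
$r^2\ell^2$; \ draw $z\sim\gamma$.
\State Open dispensers on $y^-$, \ $w+\ell\tau_{j+1}\xi'$ \ and \
$z+\tau_{j+1}\xi''$.
\State $\Sigma\gets\Sigma+sz$.\label{ln:a}
\State For $n=1,\dots,J$: \ $\Sigma\gets\Sigma+\omega_n
\Grad\big(j,i-1,\ell/2,\Eval(E_n,\ell\tau_j/2)\big)$.\label{ln:b}
\State $\tilde y\gets\Eval(E_0,\ell\tau_j/2)$; \ erase the dispensers; \
$\ell\gets\ell/2$.
\EndWhile
\State \Return $\Sigma+\nabla f(\tilde y)$ padded to $\sigma_j^2$.
\Statex
\Statex $\Eval(E,t)$, for $E$ as in \eqref{eq:expr}, within the current pass:
\State Take copies $\hat y,\hat w,\hat z$ from the dispensers; \
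$A\gets(1-\alpha)\hat y+\alpha\hat w+\beta\ell\hat z$.
\State For each $n$: \ $A\gets A+c_n
\Grad\big(j-1,i,\ell_n,\Eval(E^{(n)},\ell_n\tau_{j-1})\big)$.
\State \Return $A$ padded to $t^2$.
\Statex
\Statex After each assignment within a pass, $\Sigma$ is stored at level $s$ and
$A$ at level $\ell\tau_{j+1}$.
\end{algorithmic}
\end{algorithm}

Let $\Sample(\tilde y)$ run the loop of $\Grad(k+1,D,\ell_0,\tilde y)$ without
lines \ref{ln:a} and \ref{ln:b}, and return the last value of $\tilde y$.
Whenever it queries $\nabla f$, everything it retains is in noisy cells.

\begin{theorem}\label{thm:noisy}
Let $0\preccurlyeq\nabla^2f\preccurlyeq I_p$, $k\geqslant9$ and
$\zeta\leqslant\zeta_0(k)$. Then $\Sample$ is well defined, performs at most $B$
vector operations including gradient evaluations, and uses at most $n_0(d_k+4)$
cells at a time. For every $y\in\RR^p$,
\[
\W\big(\Sample(y+\ell_0\tau_{k+1}\xi),\ \pi_{y,\ell_0}\big)\leqslant
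C\zeta\,\g(y).
\]
\end{theorem}

\subsection{From noisy cells to bits}\label{sec:finite}

The \emph{finite version} of $\Sample$ makes three changes, each applied
coordinate by coordinate.
\begin{enumerate}
\item To store $a\in\RR$ at level $\varsigma$, draw
$Z\in(\varsigma/B)\mathbb Z$ with probabilities proportional to
$e^{-(Z-a)^2/\varsigma^2}$. If $|Z-a|>B\varsigma$, replace $Z$ by the grid point
nearest to $a$. Keep only $Z$. On reading, add a $\N(0,\varsigma^2/2)$ variable
clipped to $[-B\varsigma,B\varsigma]$.
\item Clip all other standard Gaussian variables to $[-B,B]$.
\item Round each query point, and the output, to the nearest point of
$\zeta\mathbb Z^p$.
\end{enumerate}
Algorithm~\ref{alg:outer} is the sampler of Theorem~\ref{thm:main}. The linear
tilt $b$ makes all gradients seen inside the recursion small.

\begin{algorithm}[ht]
\small
\caption{In-place sampler}\label{alg:outer}
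\begin{algorithmic}[1]
\State $x\gets0$.
\For{$\lceil2\kappa\ell_0^{-2}\log(4/\eps)\rceil$ iterations}
\State $b\gets0$. Repeat $k$ times: $b\gets\nabla f(x-\ell_0^2b)$ rounded to
$\ell_0\mathbb Z^p$.
\State $\tilde y\gets x-\ell_0^2b+\ell_0(1+\tau_{k+1}^2)^{1/2}\xi$, with $\xi$
clipped; \ erase $x$.
\State $x\gets$ the finite version of $\Sample(\tilde y)$, run on the potential
$f-\langle b,\cdot\rangle$.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\section{Discussion}

\subsection{Consequences for a single processor}

Letting $\delta$ tend to zero slowly in Theorem~\ref{thm:main} gives the
following statement.

\begin{corollary}
Under Assumption~\ref{asm} with $\kappa$ fixed, as $\eps\to0$, Wasserstein error
$\eps\sqrt{p/m}$ is attained with $\eps^{-o(1)}$ evaluations and
$(1+o(1))\,p\log_2(1/\eps)$ bits. Both $o(1)$ terms are uniform in $p$.
\end{corollary}

The table compares the guarantees for fixed $\kappa$. Logarithmic factors are
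omitted from the time and from the number of units. In the last row, one vector
means $p\log_2(1/\eps)$ bits.
\begin{center}\small
\begin{tabular}{lccc}
\hline
Method & Time & Parallel units & Vectors stored\\\hline
Kinetic randomized midpoint \cite{SL} & $\eps^{-2/3}$ & $1$ & $O(1)$\\
Exponential midpoint \cite{Mid} & $\eps^{-1/2}$ & $1$ & $O(1)$\\
Smoothed Picard HMC \cite{Picard} & $\eps^{-1/3}$ & $1$ & polylogarithmic\\
Parallel kinetic randomized midpoint \cite{YD} & $1$ & $\eps^{-1}$ &
$O(\eps^{-1})$\\
Algorithm~\ref{alg:outer} & $\eps^{-o(1)}$ & $1$ & $1+o(1)$\\\hline
\end{tabular}
\end{center}
For general $\kappa$, our sequential time is within a factor
$(\kappa/\eps)^{o(1)}$ of the time obtained in \cite{YD} with unlimited parallel
units.

\subsection{Consequences in total variation}

A stored output is discrete, so noise must be added when it is read.

\begin{corollary}\label{cor:tv}
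Let Assumption~\ref{asm} hold, and let $\delta\in(0,1]$ and $\eps'\in(0,1)$.
There is a sampler with $C_\delta\,\kappa(\kappa p/\eps')^\delta$ evaluations
and $p\{4\log_2(\kappa p/\eps')+C_\delta\}$ bits such that its output plus
$\eps'\xi/\sqrt{Mp}$ is within $\eps'$ of $\pi$ in total variation.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $\delta/2$ and $\eps=\eps'^2/(p\sqrt\kappa)$.
Let $t=\eps'/\sqrt{Mp}$. After convolution with $\N(0,t^2)$, the laws $\nu$ and
$\pi$ are within $\W(\nu,\pi)/(2t)\leqslant\eps'/2$ in total variation. The
translate of $\pi$ by $v$ has Kullback--Leibler divergence at most $M\|v\|^2/2$
from $\pi$. By convexity and Pinsker's inequality, the convolution therefore
moves $\pi$ by at most $t\sqrt{Mp}/2=\eps'/2$.
\end{proof}

Thus the bound $p^{o(1)}$ of \cite{OAI} holds with $O(p)$ words of $\log_2p$
bits. It cannot be made polylogarithmic even with unlimited memory, since Zhou
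and Suzuki \cite{ZS} prove a lower bound $\exp(\Omega(\log^{1/3}p))$ for
$\kappa=2$ and $\eps'=1/10$.

\subsection{Time complexity versus storage: what is not covered}

The model does not charge for the scalar coefficients of the program, or for
scratch space between two queries. Algorithm~\ref{alg:outer} makes little use of
the latter freedom. Between queries, all its operations and its encoding act on
each coordinate separately, so they can be performed as the coordinates of the
gradient arrive.

The constant $C_\delta$ is very large, and we make no claim of practical
efficiency. The dependence of $N$ on $\kappa$ is essentially linear, whereas
sublinear dependence is known at a polynomial cost in $p$ \cite{CCRZ}. We have
not determined the best coefficient of $\log\kappa$ in $S$. Finally,
Proposition~\ref{prop:lower} concerns stored outputs, so it does not show that
the memory in Corollary~\ref{cor:tv} is optimal.

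\appendix

\section{Proof of the error bound with a noisy memory}

\textbf{Proof overview.} Conditionally on the Gaussian seeds of a pass, all
other noise in that pass is independent and has known variance, so it can be
absorbed by padding. Errors of calls that lower $i$ are multiplied by the small
weights $\omega_n$. Errors of calls that lower $j$ are multiplied by the small
coefficients $c_n$.

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
\emph{The procedure is well defined.} By \eqref{eq:eta},
$\psi\Lambda^{k+5}\leqslant1$. For $1\leqslant j\leqslant k+1$ we have
$s\psi\geqslant\psi^{2k+2}=\sigma_0\geqslant\zeta^{1/k}$, so
Proposition~\ref{prop:half} applies. At every node it gives
\begin{equation}\label{eq:theta}
\sum_n|c_n|\leqslant\frac{\Lambda^2\psi\ell}{\sigma_{j-1}}
\leqslant\frac{\ell\tau_{j+1}}{\sigma_{j-1}}
\leqslant\theta_\ell:=\frac{\ell}{\sigma_0}.
\end{equation}
A call has at most $L$ passes, and the sum of $\theta_\ell$ over them is at most
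$2\zeta^{3/k}$.

In $\Eval$, the copies $\hat w,\hat z$, the storage and the recursive outputs
contribute a nominal variance of at most
$11\Lambda\ell^2\tau_{j+1}^2=11\ell^2\tau_j^2/\Lambda$. At a root this is the
whole variance, and it is less than the target $\ell^2\tau_j^2/4$. At other
nodes $\hat y$ adds at most $32\ell^2\tau_{j-1}^2/\Lambda$, while the target is
at least $\ell^2\tau_{j-1}^2/4$. The nominal variance of $\Sigma$ is at most
$CL(\Lambda^{-2}+\psi^2)\sigma_j^2\leqslant\sigma_j^2$. Finally
$2\tau_j^2\leqslant r^2$. Hence all paddings are possible.

\emph{Cost.} Each nested call lowers $i+j$, so at most $n_0$ calls are active at
once. Each holds $\Sigma$, three dispensers and at most $d_k$ vectors $A$. The
number of operations is at most $(C\Lambda L)^{n_0}\leqslant B$.

\emph{Accuracy.} We need the following lemma, whose proof is postponed.

\begin{lemma}\label{lem:stab}
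Run $\Grad$ or $\Sample$ twice from the start of any pass, with the same values
of all noise variables and of $\Sigma$. Suppose that the two values of
$\tilde y$ differ by at most $\Delta$, and that each gradient returned in the
second run has an error of norm at most $\Delta'$. Then the outputs differ by at
most $2(\Delta+\Delta')$.
\end{lemma}

Let $e_{j,i}$ be the least number such that, for all $y$ and
$\ell\leqslant\ell_0$,
\[
\W\big(\Grad(j,i,\ell,y+\ell\tau_j\xi),\ \N(G_\ell(y),\sigma_j^2)\big)
\leqslant e_{j,i}\,\g(y).
\]
If the loop is empty, Lemma~\ref{lem:basic} bounds this distance by
$3\ell\g(y)$. In particular $e_{0,i},e_{j,0}\leqslant1$.

Let $i,j\geqslant1$, and consider a pass with
$\tilde y\sim\N(y,\ell^2\tau_j^2)$. The vectors $y^+$ and $y^-$ are independent.
Therefore $u=(w-y)/(r\ell)$ and $z$ are independent standard Gaussian vectors.
Given $(u,z)$, all dispensed copies are independent Gaussian vectors centred at
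$y$, $w$ and $z$. Disjoint subtrees use disjoint copies and disjoint noise, so
their evaluations are conditionally independent.

Let $\g^*$ be the largest value of $\g$ at the exact value of a node. Since $\g$
is $1$-Lipschitz, \eqref{eq:theta} and Lemma~\ref{lem:basic} give
$\g^*\leqslant\g(y)+\ell(\|u\|+\|z\|)+2\theta_\ell\g^*$. Hence
\begin{equation}\label{eq:gstar}
\|\g^*\|_{\Lt}\leqslant(1+C\theta_\ell)\,\g(y).
\end{equation}
Let $e^*$ be the largest, over all nodes $E$, of the conditional $\W$ distance
between $\Eval(E,t)$ and $\N(E,t^2)$. Apply Lemma~\ref{lem:stab} to each
recursive call and couple the independent summands separately. This yields
$e^*\leqslant\theta_\ell(e_{j-1,i}\g^*+2e^*)$, so that
\begin{equation}\label{eq:estar}
e^*\leqslant2\theta_\ell\,e_{j-1,i}\,\g^*.
\end{equation}

Now consider everything added to the output from the pass at scale $\ell$
onwards, except the last padding. Let $e(\ell)$ be the least number such that,
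for all $y$, its law is within $e(\ell)\g(y)$ of the Gaussian law with mean
$G_\ell(y)$ and its nominal variance. For $\ell\leqslant\zeta$ we have
$e(\ell)\leqslant3\zeta$. For $\ell>\zeta$, condition on $(u,z)$. By
\eqref{eq:estar} and Lemma~\ref{lem:stab}, the conditional law is within
\[
\big\{e(\ell/2)+C\psi e_{j,i-1}+C\theta_\ell e_{j-1,i}\big\}\g^*
\]
of a Gaussian law. The mean of that law is the first argument of
\eqref{eq:mean}, and its variance does not depend on $(u,z)$. Using
\eqref{eq:mean} and \eqref{eq:gstar}, we get
\[
e(\ell)\leqslant\zeta^2+(1+C\theta_\ell)
\big\{e(\ell/2)+C\psi e_{j,i-1}+C\theta_\ell e_{j-1,i}\big\}.
\]
Summing over the passes gives
\[
e_{j,i}\leqslant C\zeta+CL\psi\,e_{j,i-1}+C\zeta^{3/k}e_{j-1,i}
\leqslant C\zeta+\tfrac12\zeta^{1/D}e_{j,i-1}+\tfrac12\zeta^{1/k}e_{j-1,i}.
\]
By induction on $i+j$, $e_{j,i}\leqslant C(\zeta+\zeta^{i/D}+\zeta^{j/k})$. In
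particular $e_{k,D}\leqslant C\zeta$.

For $\Sample$, define $e(\ell)$ in the same way, comparing the last value of
$\tilde y$ with $\pi_{y,\ell}$. Again $e(\ell)\leqslant3\zeta$ for
$\ell\leqslant\zeta$. The same argument, with \eqref{eq:loc} in place of
\eqref{eq:mean}, gives
$e(\ell)\leqslant\zeta^2+(1+C\theta_\ell)\{e(\ell/2)+C\theta_\ell e_{k,D}\}$.
Therefore $e(\ell_0)\leqslant C\zeta$.
\end{proof}

\subsection{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The map $G_\ell$ is the gradient of $y\mapsto-\log\E e^{-f(y+\ell\xi)}$. This
function is convex by Pr\'ekopa's theorem, and its Hessian is
$\E\nabla^2f(X)-\operatorname{Cov}(\nabla f(X))\preccurlyeq I_p$. So $G_\ell$ is
$1$-Lipschitz. Integration by parts gives $\E X=y-\ell^2G_\ell(y)$. By
\cite{BL}, $\pi_{y,\ell}$ satisfies the Poincar\'e inequality with constant
$\ell^2$. Hence
$\|X-y\|_{\Lt}\leqslant\ell\sqrt p+\ell^2(\|\nabla f(y)\|+\|X-y\|_{\Lt})$,
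which proves the second claim. For the last claim, couple the Langevin
diffusions of the two laws synchronously. Their drifts differ by the constant
$(y-y')/\ell^2$ and contract at rate $m+\ell^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We use induction on $i+j$. The claim is clear when the loop is empty. In a pass,
translating $\tilde y$ translates all copies $\hat y$ and $\hat w$ by the same
vector and leaves $\hat z$ unchanged. So the linear part of every node moves by
at most $\Delta$. If $\bar\Delta$ is the largest change in an output of $\Eval$,
then $\bar\Delta\leqslant\Delta+2\theta_\ell(\bar\Delta+\Delta')$. A pass
therefore multiplies $\Delta+\Delta'$ by at most $(1-2\theta_\ell)^{-1}$, and
all passes together multiply it by at most $3/2$. This proves the claim for
$\Sample$. The output of $\Grad$ changes by at most
$\frac32(1+CL\psi)(\Delta+\Delta')\leqslant2(\Delta+\Delta')$.
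\end{proof}

\section{Proof of the bounds on the error and memory of the in-place sampler}

\textbf{Proof overview.} A lattice cell imitates a Gaussian cell with an
exponentially small error. Given the query point, each cell is confined to a ball
of radius $B^3\sqrt p$ times its mesh. So only the query point needs to be kept
to full precision.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=8+\lceil30/\delta\rceil$ and $\zeta=c_k(\eps/\sqrt\kappa)^{k/(k-8)}$,
with $c_k>0$ small. Then $\kappa\leqslant\zeta^{-2}$. We use two lemmas, proved
below.

\begin{lemma}\label{lem:lattice}
Store any $a\in\RR^p$ at level $\varsigma$ in the finite version, and write the
vector read back as $a+\varsigma\xi^\circ$. Then
$\|\xi^\circ\|\leqslant2B\sqrt p$ and
$\W(\xi^\circ,\gamma)\leqslant Ce^{-B^2/8}\sqrt p$. The same bounds hold for a
clipped standard Gaussian vector.
\end{lemma}

\begin{lemma}\label{lem:range}
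Run the finite version of $\Sample$ on a potential whose gradient at some point
$x_0$ has norm at most $3\ell_0\sqrt p$, with an input within $2B\ell_0\sqrt p$
of $x_0$. Then all queries and the output are within $CB\ell_0\sqrt p$ of $x_0$.
At each query, an active call with index $j$ and current scale $\ell$ satisfies
the following. Its cell $\Sigma$ has norm at most $CB\sigma_j\sqrt p$. Its
dispenser for $z$ has norm at most $CB\sqrt p$. Its other cells are within
$CB\ell\sqrt p$ of the query point.
\end{lemma}

\emph{The iterates are bounded.} We show that
$\|x-\theta^*\|\leqslant2\kappa\ell_0^{-2}\sqrt p$ at every iteration. This
holds initially. The map $b\mapsto\nabla f(x-\ell_0^2b)$ is an
$\ell_0^2$-contraction. Its fixed point is $b_*=\nabla f(x_*)$, where $x_*$
minimizes $f+\|\cdot-x\|^2/(2\ell_0^2)$. We have
\[
\|b_*\|\leqslant\|x_*-\theta^*\|\leqslant
\frac{\|x-\theta^*\|}{1+\ell_0^2/\kappa}\leqslant\zeta^{-4}\sqrt p.
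\]
Since $\ell_0^{2k}=\zeta^8$, the $k$ rounded iterations give
$\|b-b_*\|\leqslant2\ell_0\sqrt p$. Thus $x_0=x-\ell_0^2b$ satisfies
$\|\nabla f(x_0)-b\|\leqslant3\ell_0\sqrt p$, and Lemma~\ref{lem:range} applies
to $f-\langle b,\cdot\rangle$. The next iterate is within
$CB\ell_0\sqrt p\leqslant\sqrt p$ of $x_*$, which closes the induction. All
queries, and all values of $x$ and $b$, therefore have norm at most
$C\kappa\ell_0^{-2}\sqrt p$.

\emph{Error of one iteration.} Fix $x$. The finite version performs the
computation of Algorithm~\ref{alg:grad} with two differences. Its gradients have
errors of norm at most $\zeta\sqrt p$. Also, its Gaussian vectors are replaced
by the vectors $\xi^\circ_t$ of Lemma~\ref{lem:lattice}, where we regard the
reading noise as drawn at the time of writing. Lemma~\ref{lem:stab} holds for
arbitrary values of the noise. It shows that the gradient errors and the final
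rounding move the output by at most $3\zeta\sqrt p$.

Next, couple each $\xi_t^\circ$ optimally with a standard Gaussian vector
$\xi_t$, conditionally on the past. The $\xi_t$ are then independent, and
$\|\xi_t-\xi_t^\circ\|_{\Lt}\leqslant Ce^{-B^2/8}\sqrt p$. Each operation is a
gradient evaluation or a linear combination of at most four vectors with
coefficients in $[-2,2]$. Replacing all $\xi_t^\circ$ by $\xi_t$ thus moves the
output by at most $CB\,8^Be^{-B^2/8}\sqrt p\leqslant\zeta\sqrt p$ in $\Lt$.

We can now apply Theorem~\ref{thm:noisy} to $f-\langle b,\cdot\rangle$ at the
random centre $x_0+\ell_0\xi$, where $\|\g\|_{\Lt}\leqslant2\sqrt p$. Completing
the square shows that the law it approximates is $\pi_{x+\ell_0\xi,\ell_0}$ for
the original potential. So the next iterate is within $C\zeta\sqrt p$, in $\W$,
of $P(x,\cdot)=\E[\pi_{x+\ell_0\xi,\ell_0}]$.

\emph{Total error and number of evaluations.} The kernel $P$ is a Gibbs update
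and leaves $\pi$ invariant. By Lemma~\ref{lem:basic} it contracts $\W$ by the
factor $(1+\ell_0^2/\kappa)^{-1}\leqslant1-\ell_0^2/(2\kappa)$. The initial
distance is at most $2\sqrt{\kappa p}$. For $c_k$ small enough,
\[
\W(\nu,\pi)\leqslant\frac\eps2\sqrt{\kappa p}+C\kappa\zeta^{1-8/k}\sqrt p
\leqslant\eps\sqrt{\kappa p}.
\]
Both $B+k$ and $\log(4/\eps)$ are at most $\zeta^{-1/k}$. Hence
$N\leqslant C\kappa\zeta^{-10/k}\leqslant C_\delta\kappa(\kappa/\eps)^\delta$.

\emph{Memory.} The sequence of operations, and all scales and meshes, are
deterministic, so they are known from the step number. The Elias code
\cite{Elias} is a prefix code that writes $n\in\mathbb Z$ with
$\log_2(2+|n|)+2\log_2\log_2(2+|n|)+O(1)$ bits. By concavity, an integer vector
of norm at most $Q\sqrt p$, with $Q\geqslant2$, takes at most
\begin{equation}\label{eq:elias}
p\{\log_2Q+2\log_2\log_2Q+O(1)\}\quad\text{bits}.
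\end{equation}
While $b$ is being computed, the state is $(x,b)$. Afterwards it consists of the
query point, $b$ and the cells.
\begin{itemize}
\item For $x$ or the query point, take $Q=C\kappa\ell_0^{-2}\zeta^{-1}$.
\item For $b$, take $Q=C\kappa\ell_0^{-3}$.
\item The cell $\Sigma$ has mesh $\sigma_j/(\Lambda B)$. The dispenser for $z$
has mesh at least $\Lambda^{-k-4}/B$. The other cells have mesh at least
$\ell\Lambda^{-k-4}/B$, and we encode each of them by its offset from the query
point rounded to that mesh. By Lemma~\ref{lem:range}, $Q=B^3$ works in all three
cases.
\end{itemize}
Each cell thus takes at most $4p\log_2B$ bits. By \eqref{eq:eta}, all cells
together take at most $p\log_2(1/\psi)\leqslant pL/k$ bits. The lower-order
terms of \eqref{eq:elias} for the first two items add at most $pL/k$. Therefore
\[
\frac Sp\leqslant2\log_2\kappa+\Big(1+\frac{22}k\Big)L
\leqslant2\log_2\kappa+\Big(1+\frac{30}{k-8}\Big)
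\log_2\frac{\sqrt\kappa}\eps+C_\delta.
\]
Since $30/(k-8)\leqslant\delta\leqslant1$, this is the announced bound.
\end{proof}

\subsection{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
The coordinates are independent, so we may take $p=1$ and $\varsigma=1$. First
ignore the truncations. The value read back has density
\[
x\mapsto\frac{e^{-(x-a)^2/2}}{\sqrt\pi}\cdot
\frac{\sum_{Z\in\mathbb Z/B}e^{-2(Z-(x+a)/2)^2}}
{\sum_{Z\in\mathbb Z/B}e^{-(Z-a)^2}}.
\]
By Poisson summation the two sums equal $B\sqrt{\pi/2}$ and $B\sqrt\pi$, up to
factors $1+O(e^{-B^2})$ that are uniform in $x$ and $a$. So the density is that
of $\N(a,1)$ times $1+O(e^{-B^2})$. A maximal coupling then has squared cost
$O(e^{-B^2})$. By Gaussian tail bounds, each truncation or clipping has mean
squared effect $O(e^{-B^2/4})$. The bound on $\|\xi^\circ\|$ holds by
construction.
\end{proof}

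\begin{proof}[Proof of Lemma~\ref{lem:range}]
We argue by induction on time, assuming that all gradients obtained so far have
norm at most $\sigma_0\sqrt p$. A noise term of level $\varsigma$ has norm at
most $2B\varsigma\sqrt p$.

First, a call with index $j$ returns a vector of norm at most
$4B\sigma_j\sqrt p$. Indeed, by induction on $i$, each pass changes $\Sigma$ by
at most $CB(s+\psi\sigma_j)\sqrt p$. Hence
$\|\Sigma\|\leqslant B\sigma_j\sqrt p$ throughout. The return statement adds at
most $(\sigma_0+2B\sigma_j)\sqrt p$.

Next, consider a pass at scale $\ell$. In a dispenser opened with variance
$t^2$, the contents and the copies stay within $CB\Lambda t\sqrt p$ of the
opening vector. Here $t\leqslant2\ell/\Lambda$ for the dispensers of $y$ and $w$,
and $t\leqslant1/\Lambda$ for that of $z$. By \eqref{eq:theta} and the previous
paragraph, the recursive outputs change $A$ by at most $4B\ell\sqrt p$ in total.
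Storage and padding change it by at most $CB\ell\sqrt p$. So the dispensers of
$y$ and $w$, all values of $A$, and the outputs of $\Eval$ are within
$CB\ell\sqrt p$ of the input $\tilde y$ of the pass.

The scales halve from one pass to the next, nested calls have scale at most
$\ell$, and the nesting depth is at most $n_0$. Hence every query made during
the pass is within $CB\ell\sqrt p$ of $\tilde y$, rounding included. This proves
the bounds on the cells. It also places all queries and the output within
$CB\ell_0\sqrt p$ of $x_0$. The next gradient then has norm at most
$CB\ell_0\sqrt p\leqslant\sigma_0\sqrt p$, which closes the induction.
\end{proof}

\section{Proof of the formula for halving the scale}

\textbf{Proof overview.} We build a flow $(u_t,z_t)$ that preserves
$\gamma\otimes\gamma$. Along it, $\dot z_t$ is almost exactly a smoothed
gradient at scale $\ell/2$ minus its mean. Integrating in time gives
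\eqref{eq:mean}. All the curves involved are smooth in $\Lt$ with dimension-free
constants, so Picard iteration turns them into short expressions.

Fix $f$, $y$ and $\ell$. Write $\lambda=\ell^2$, $\g=\g(y)$ and
$F(x)=f(y+\ell x)$. For $t\in[1/4,1]$, let
$V_t(x)=-\log\E e^{-F(x+\sqrt t\xi)}$. This function is smooth and satisfies
\begin{equation}\label{eq:HJ}
2\,\partial_tV=\Delta V-\|\nabla V\|^2.
\end{equation}
For $\rho\in[0,r]$ define
\[
H_n(v)=(\nabla^nV_{1-\rho^2})(\rho v),\qquad
h_\rho(v)=H_1(v)=\ell\,G_{\ell\sqrt{1-\rho^2}}(y+\ell\rho v).
\]
The map $h_\rho$ is $\lambda$-Lipschitz, and $h_0$ is the constant
$\ell G_\ell(y)$.

Let $X$ have law proportional to $e^{-F}\gamma$, so that
$y+\ell X\sim\pi_{y,\ell}$. The law of $v=\rho X+\sqrt{1-\rho^2}\,\xi$ is
$\mu_\rho(dv)\propto e^{-V_{1-\rho^2}(\rho v)}\gamma(dv)$, with a normalizing
constant independent of $\rho$. By Bayes' formula,
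\begin{equation}\label{eq:bayes}
\text{given }v,\qquad y+\ell X\sim\pi_{y+\ell\rho v,\ \ell\sqrt{1-\rho^2}}.
\end{equation}
Let $\Phi_\rho$ solve $\partial_\rho\Phi_\rho=-h_\rho(\Phi_\rho)$ with
$\Phi_0(u)=u$, and put
\[
K_\rho=(\nabla\Phi_\rho)^{-1},\qquad
U_\rho=\Phi_\rho+\rho\,h_\rho(\Phi_\rho).
\]
In the next two lemmas, whose proofs are postponed, $C_n$ depends on $n$ only.

\begin{lemma}\label{lem:transport}
The map $\Phi_\rho$ transports $\gamma$ to $\mu_\rho$. For all $n\geqslant0$ and
$\rho\in[0,r]$, $\|\partial_\rho^n\Phi_\rho\|_{\Lt(\gamma)}\leqslant C_n\g$.
\end{lemma}

\begin{lemma}\label{lem:flow}
Let $K=\sum_la_lK_{\rho_l}$ and $U=\sum_la_lU_{\rho_l}$ be finite sums, and set
$\varkappa=|\sum_la_l|+\lambda\sum_l|a_l|$. The system $\dot u=K(u)z$,
$\dot z=-U(u)$ has a global flow that preserves $\gamma\otimes\gamma$. Start it
from this law. If $\phi(u,z)$ is $u$, $z$ or $h_\rho(\Phi_\rho(u))$, then
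$\|\partial_t^n\phi(u_t,z_t)\|_{\Lt}\leqslant C_n\varkappa^n\sqrt p$ for all
$n\geqslant1$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
In this proof $C$ may depend on $k$ and $\eta$, whereas $O(\cdot)$ hides
absolute constants. A \emph{formula} is a tree
$\Psi=\alpha u+\beta z+\sum_nc_nh_{\rho_n}(\Psi_n)$. The \emph{mass} of a node
is $\sum_n|c_n|$. If $|\alpha|,|\beta|\leqslant1$ at all nodes, then
$y+\ell\rho\Psi$ is an expression \eqref{eq:expr}, with root coefficients
$\rho\alpha/r$, $\rho\beta$ and $\ell^2\rho c_n$.

Let $\chi=\zeta^{\eta'}$, where $0<\eta'\leqslant1/(4k)$ will be chosen in terms
of $k$ and $\eta$. We use two standard devices.

\emph{Numerical rules.} Consider a curve in $\Lt$, defined on $[0,r]$ or
$[0,1]$, whose $n$th derivative has norm at most $C_n\g$ for every $n$. By
Taylor's formula, the following rules have error at most $\zeta^{10}\g$ when
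their order is large enough in terms of $\eta'$. The integral over a subinterval
is approximated by a composite Gauss rule with $\lceil1/\chi\rceil$ equal cells.
It has at most $C/\chi$ nodes and positive weights of sum at most one. The
derivative at a point is approximated by a finite difference with spacing
$\chi$. It has at most $C$ nodes, and its weights have sum zero and absolute sum
at most $C/\chi$.

\emph{Substitution.} Suppose that a family of random vectors $x_t$ satisfies
\[
\Big\|x_t-b_t-\sum_ic_{t,i}\,\phi_{t,i}(x_{t_i})\Big\|_{\Lt}\leqslant e,\qquad
\sum_i|c_{t,i}|\operatorname{Lip}(\phi_{t,i})\leqslant\vartheta\leqslant\tfrac12
\]
for every $t$, with nodes $t_i$ depending on $t$. Use this relation $n$ times
recursively, and then replace each remaining $x_t$ by $b_t$. By induction, the
error is at most $2e+\vartheta^n\sup_t\|x_t-b_t\|_{\Lt}$.

\emph{Step 1: the transport and its inverse.} The curve $x_\rho=\Phi_\rho(u)$
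satisfies $x_\rho=x_{\rho'}-\int_{\rho'}^\rho h_t(x_t)\,dt$. Apply the Gauss
rule, which Lemma~\ref{lem:transport} permits. Then make $2k$ substitutions,
with $\vartheta=\lambda\leqslant\zeta^{8/k}$. This gives formulas that
approximate $\Phi_\rho$ in $\Lt(\gamma)$, and $\Phi_\rho^{-1}$ in
$\Lt(\mu_\rho)$, within $C\zeta^{10}\g$. Each node has the identity as its
linear part and mass at most one.

\emph{Step 2: the vector $K_\rho z$.} Let $(u_t,z_t)$ be the flow of
Lemma~\ref{lem:flow} with $K=K_\rho$, so that $\varkappa\leqslant2$. Then
$v_t=\Phi_\rho(u_t)$ satisfies $\ddot v=-v-\rho h_\rho(v)$ and $\dot v_0=z$.
Equivalently,
\[
v_t=v_0\cos t+z\sin t-\rho\int_0^t\sin(t-t')\,h_\rho(v_{t'})\,dt'.
\]
By Lemmas~\ref{lem:transport} and \ref{lem:flow}, the argument of Step~1 gives a
formula for $v_t$, $0\leqslant t\leqslant1$, in terms of
$(v_0,z)\sim\mu_\rho\otimes\gamma$. Compose it with the formulas for $\Phi_\rho$
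and $\Phi_\rho^{-1}$. All three formulas are $2$-Lipschitz, and the exact input
of each has the law under which its error was measured. So we obtain a formula
for $u_t$ with error $C\zeta^{10}\g$, linear part $u\cos t+z\sin t$, and masses
at most $3$. A finite difference at $t=0$ then approximates $K_\rho(u)z$ within
$C\chi^{-1}\zeta^{10}\g$. Its linear part does not depend on $\rho$. Step~1 also
gives a formula for $U_\rho$, with linear part $u$.

\emph{Step 3: the centring flow.} Put $\varphi=h_r\circ\Phi_r$. Since
$U_\rho=\Phi_\rho-\rho\,\partial_\rho\Phi_\rho$, we have
\[
\varphi-h_0=-\int_0^r\partial_\rho^2\Phi_\rho\,d\rho
=\int_0^r\frac{\partial_\rho U_\rho}{\rho}\,d\rho.
\]
Apply the Gauss rule to this smooth integrand. Its nodes are at least $\chi/C$.
At each node, replace $\partial_\rho U_\rho$ by a finite difference. We obtain
at most $C/\chi$ pairs $(a_l,\rho_l)$ such that
\begin{equation}\label{eq:centre}
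\sum_la_l=0,\qquad\sum_l|a_l|\leqslant C\chi^{-2},\qquad
\Big\|\varphi-h_0+\sum_la_lU_{\rho_l}\Big\|_{\Lt(\gamma)}\leqslant\zeta^9\g.
\end{equation}
From now on $(u_t,z_t)$ is the flow of Lemma~\ref{lem:flow} with these weights,
started at $(u,z)$. Here $\varkappa\leqslant C\lambda\chi^{-2}$.

By Step~2, its vector field is approximated within $C\chi^{-3}\zeta^{10}\g$ by a
pair of formulas. Their linear parts vanish because $\sum_la_l=0$. Their roots
have mass at most $C\chi^{-3}$, and their proper subformulas are $2$-Lipschitz.
The approximate field is therefore $C\lambda\chi^{-3}$-Lipschitz.

\emph{Step 4: a formula for the flow.} Let
$T=\zeta^{2/k}/\lambda\leqslant\zeta^{-2}$. Both $T\varkappa$ and
$CT\lambda\chi^{-3}$ are at most $\zeta^{1/k}$. For $t\leqslant T$, integrate
the velocity over $[0,t]$ by one Gauss rule with $J=5k$ nodes. By
Lemma~\ref{lem:flow} the error is at most
$C(T\varkappa)^J\sqrt p\leqslant C\zeta^5\g$. Since the flow preserves
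$\gamma\otimes\gamma$, replacing the exact field by the approximate one adds at
most $CT\chi^{-3}\zeta^{10}\g\leqslant\zeta^5\g$.

Make $5k$ substitutions with $\vartheta=\zeta^{1/k}$, and compose with the
formula for $\Phi_r$. This gives a formula $\Psi_t$ with
\begin{equation}\label{eq:Psi}
\|\Psi_t-\Phi_r(u_t)\|_{\Lt}\leqslant C\zeta^5\g.
\end{equation}
Its root has linear part $u$. Every node has $|\alpha|,|\beta|\leqslant1$ and
mass at most $C(1+t\chi^{-3})$. Composition adds depths and at most multiplies
sizes. So $\Psi_t$ has $O(k^2)$ levels and $(C/\chi)^{O(k^2)}$ nodes.

\emph{Step 5: conclusion.} Put $a=1/(s\ell)$. Integrating the equation for
$\dot z$ over $[0,a]$ and using \eqref{eq:centre}, we get
\begin{equation}\label{eq:za}
\Big\|\frac za+\frac1a\int_0^a\varphi(u_t)\,dt-h_0-\frac{z_a}a\Big\|_{\Lt}
\leqslant\zeta^9\g,\qquad z_a\sim\gamma.
\end{equation}
Interpolate $t\mapsto\varphi(u_t)$ at the nodes $t_n=(n-1)a/\psi$,
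$n=1,\dots,J$. They lie in $[0,T]$, because
$\lambda t_n\leqslant J\ell/(s\psi)\leqslant J\zeta^{3/k}$. By
Lemma~\ref{lem:flow}, the interpolation error on $[0,a]$ is at most
$C\zeta^5\g$.

The interval $[0,a]$ is a fraction $\psi$ of the gap between nodes. On it, the
Lagrange polynomial of $t_1=0$ is within $C_k\psi/J$ of one, and each of the
others is within $C_k\psi/J$ of zero. Hence the average in \eqref{eq:za} is
within $C\zeta^5\g$ of
\[
\varphi(u)+\sum_{n=1}^J\omega_n\varphi(u_{t_n}),\qquad\text{where}\quad
\sum_n|\omega_n|\leqslant C_k\psi.
\]
Set $E_0=y+\ell r\Psi_0$ and $E_n=y+\ell r\Psi_{t_n}$. Divide \eqref{eq:za} by
$\ell>\zeta$ and use \eqref{eq:Psi}. This gives \eqref{eq:mean}. Inequality
\eqref{eq:loc} follows from \eqref{eq:bayes}, \eqref{eq:Psi} and
Lemma~\ref{lem:basic}.

Finally, every node of these expressions has
$\sum_n|c_n|\leqslant C\chi^{-3}\ell/(s\psi)$. Choosing $\eta'$ small enough
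gives (a), with $d_k=O(k^2)$ independent of $\eta$.
\end{proof}

\subsection{Proofs of the technical lemmas}

A \emph{flattening} of a tensor is the matrix obtained by dividing its indices
into two nonempty groups. Let $|T|_*$ be the largest operator norm of a
flattening of $T$ in which one group is a single index. We write $T\cdot T'$ for
a contraction of one index of $T$ with one index of $T'$. For tensors of order
at least two,
\begin{equation}\label{eq:star}
|T\cdot T'|_*\leqslant|T|_*\,|T'|_*,\qquad\|T\|\leqslant\sqrt p\,|T|_*.
\end{equation}
For the first inequality, insert a unit vector into one factor, and then apply
the other factor as an operator on the contracted index.

The next lemma combines Appell polynomials with the Poincar\'e inequality, a
device also used in \cite{LL}. Its second bound is essentially
\cite[Lemma~4.3]{Picard}.

\begin{lemma}\label{lem:tensor}
For $n\geqslant2$ and $t\in[1/4,1]$, every flattening of $\nabla^nV_t(x)$ has
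operator norm at most $C_n$. Moreover $|\nabla^nV_t(x)|_*\leqslant C_n\lambda$.
\end{lemma}

\begin{proof}
Let $Y$ have law proportional to $e^{-F}\N(x,t)$. Its Poincar\'e constant is at
most one. Its cumulant generating function is
\[
\mathcal K(\theta)=\langle\theta,x\rangle+t\|\theta\|^2/2-V_t(x+t\theta)+V_t(x).
\]
Put $A_n=\nabla_\theta^n\,e^{\langle\theta,Y\rangle-\mathcal K(\theta)}
|_{\theta=0}$. For a symmetric tensor $T$ and $n\geqslant1$, the polynomial
$\langle T,A_n\rangle$ has mean zero, and its gradient in $Y$ is
$nT[A_{n-1},\cdot]$. Iterating the Poincar\'e inequality gives
$\|\langle T,A_n\rangle\|_{\Lt}\leqslant n!\,\|T\|$.

Differentiate the identity
$\nabla V_t(x+t\theta)=\E[\nabla F(Y)e^{\langle\theta,Y\rangle-\mathcal
K(\theta)}]$ at $\theta=0$. For a unit vector $e$ this gives
\[
t^n\,\nabla^{n+1}V_t(x)[e,T]
=\operatorname{Cov}\big(\langle e,\nabla F(Y)\rangle,\langle T,A_n\rangle\big)
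\leqslant\lambda\,n!\,\|T\|.
\]
This proves the second claim, and also the first claim for $n=2$.

For $n\geqslant3$, the $n$th cumulant of $Y$ is $-t^n\nabla^nV_t(x)$. Let
$a+b=n$ with $a,b\geqslant1$. The matrix $\E[A_a\otimes A_b]$ has operator norm
at most $a!\,b!$. It equals
$\nabla_\theta^a\nabla_{\theta'}^b
e^{\mathcal K(\theta+\theta')-\mathcal K(\theta)-\mathcal K(\theta')}$ at the
origin. By Fa\`a di Bruno's formula, this is a sum of tensor products of
cumulants, over the partitions of the $n$ indices in which every block meets
both groups. The partition with one block gives the flattened $n$th cumulant.
Every other partition gives a Kronecker product of flattenings of lower
cumulants. The first claim follows by induction on $n$.
\end{proof}

All the fields below are smooth and have derivatives of polynomial growth, which
justifies the integrations by parts. For a tensor-valued field $\phi$, put
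$\|\phi\|_{(n)}=\sum_{i\leqslant n}\|\nabla^i\phi\|_{\Lt(\mu_\rho)}$. The
adjoint of $\nabla$ in $\Lt(\mu_\rho)$, acting on a chosen index, is
\[
\nabla^*\phi=(v+\rho H_1)\cdot\phi-\operatorname{div}\phi.
\]
We have $\nabla\nabla^*\phi=\nabla^*\nabla\phi+(I_p+\rho^2H_2)\cdot\phi$, where
$\nabla^*$ acts on the chosen index on both sides. Pairing this identity with
$\phi$ gives
$\|\nabla^*\phi\|_{(0)}^2\leqslant\|\nabla\phi\|_{(0)}^2+2\|\phi\|_{(0)}^2$.
Differentiating it and using Lemma~\ref{lem:tensor}, we get by induction
\begin{equation}\label{eq:div}
\|\nabla^*\phi\|_{(n)}\leqslant C_n\|\phi\|_{(n+1)}.
\end{equation}
The case $\rho=0$ covers the standard Gaussian law in any dimension.

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
By \eqref{eq:HJ}, $\partial_\rho\log\mu_\rho=-\nabla^*H_1$. Equivalently,
$\partial_\rho\mu_\rho=\operatorname{div}(\mu_\rho h_\rho)$, which proves the
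first claim. By \eqref{eq:bayes}, $h_\rho(v)=\E[\nabla F(X)\mid v]$. Jensen's
inequality and Lemma~\ref{lem:basic} then give the cases $n=0,1$.

Let $\mathcal D=\partial_\rho-H_1\cdot\nabla$ be the derivative along the flow.
Differentiating \eqref{eq:HJ} $n$ times gives
\begin{equation}\label{eq:DH}
\mathcal DH_n=\nabla^*H_{n+1}
+\rho\sum_{\emptyset\ne I\subsetneq\{1,\dots,n\}}H_{|I|+1}\cdot H_{n-|I|+1},
\end{equation}
where the free indices in $I$ sit on the first factor. In particular
$\mathcal DH_1=\nabla^*H_2$, and so
$\mathcal D(v+\rho H_1)=\rho\nabla^*H_2$. Together with
$\mathcal D\nabla=\nabla\mathcal D+\rho H_2\cdot\nabla$, this yields
\begin{equation}\label{eq:comm}
\mathcal D\nabla^*T=\nabla^*(\mathcal DT+\rho H_2\cdot T).
\end{equation}

Let $\mathcal T$ be the smallest class of tensor fields that contains $H_n$ for
all $n\geqslant2$ and is closed under the following operations: permutation of
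indices, linear combination with coefficients polynomial in $\rho$, the
contraction $T\cdot T'$, and application of $\nabla^*$ to a member of order at
least three. By \eqref{eq:DH} and \eqref{eq:comm}, $\mathcal T$ is closed under
$\mathcal D$. Hence, for $n\geqslant2$, we have
$\partial_\rho^n\Phi_\rho=(\nabla^*T_n)(\Phi_\rho)$ for a matrix field
$T_n\in\mathcal T$ whose construction depends only on $n$.

We claim that every $T\in\mathcal T$ has the following property. Let $I$ be a
nonempty proper subset of its indices. Let $T_I\phi$ be the contraction of $T$
along $I$ with a field $\phi$, which may have further indices. Then for every
$n$,
\begin{equation}\label{eq:mult}
\|T_I\phi\|_{(n)}\leqslant C'\|\phi\|_{(n')},
\end{equation}
with $C'$ and $n'$ depending only on $n$ and on the construction of $T$.
\begin{itemize}
\item For the generators, \eqref{eq:mult} follows from Lemma~\ref{lem:tensor}
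and the Leibniz rule.
\item In $T\cdot T'$, both factors have free indices. After exchanging them if
necessary, $T$ has a free index in $I$ and $T'$ has a free index outside $I$.
Apply $T$ first and then $T'$. Each is contracted along a nonempty proper subset
of its indices.
\item For $\nabla^*T$, acting on the index $i$, use \eqref{eq:div} and the
identity $(\nabla^*T)_I\phi=\nabla^*(T_I\phi)+T_{I\cup\{i\}}\nabla\phi$.
\end{itemize}
This proves the claim. Take for $\phi$ the constant identity matrix, which has
norm $\sqrt p$. Then \eqref{eq:div} and \eqref{eq:mult} give
$\|\nabla^*T_n\|_{(0)}\leqslant C_n\sqrt p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Differentiate in $u$ the equations $\partial_\rho\Phi_\rho=-h_\rho(\Phi_\rho)$
and $\partial_\rho K_\rho=K_\rho\nabla h_\rho(\Phi_\rho)$. Each term given by
the chain rule is built by successive contractions of single indices and
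contains a derivative of $h_\rho$. By Lemma~\ref{lem:tensor}, \eqref{eq:star},
Gr\"onwall's inequality and induction on $n$, we get for all $n\geqslant0$
\[
|\nabla^{n+1}\Phi_\rho|_*+|\nabla^{n+1}(h_\rho\circ\Phi_\rho)|_*\leqslant C_n,
\qquad|\nabla^n(K_\rho-I_p)|_*\leqslant C_n\lambda.
\]
In particular $|\nabla^nK|_*\leqslant C_n\varkappa$.

For a test function $q$, integration by parts under $\mu_\rho$ gives
\[
\E_\gamma\big[K_\rho^\top\nabla(q\circ\Phi_\rho)\big]
=\E_{\mu_\rho}[\nabla q]=\E_\gamma\big[q(\Phi_\rho)\,U_\rho\big].
\]
Since $\Phi_\rho$ is a diffeomorphism, it follows that
$U_i=\sum_j(u_j-\partial_j)K_{ji}$. From now on, take adjoints and norms with
respect to $\gamma\otimes\gamma$. The derivative along the system can be written
as
\[
\mathcal A\phi=\langle Kz,\nabla_u\rangle\phi-\langle U,\nabla_z\rangle\phi
=\nabla_z^*(K^\top\nabla_u\phi)-\nabla_u^*(K\nabla_z\phi),
\]
because the mixed second derivatives cancel. Thus $\E\mathcal A\phi=0$. The
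vector field is smooth and of linear growth, so its flow is global and preserves
$\gamma\otimes\gamma$.

By \eqref{eq:div} and the bounds on $K$,
$\|\mathcal A\phi\|_{(n)}\leqslant C_n\varkappa\|\nabla\phi\|_{(n+1)}$. Hence
\[
\|\mathcal A^n\phi\|_{(0)}\leqslant C_n\varkappa^n\|\nabla\phi\|_{(2n-1)}.
\]
For each of the three choices of $\phi$, the last norm is at most $C_n\sqrt p$
by \eqref{eq:star}. The lemma follows, since
$\partial_t^n\phi(u_t,z_t)=(\mathcal A^n\phi)(u_t,z_t)$ and
$(u_t,z_t)\sim\gamma\otimes\gamma$.
\end{proof}

\end{document}
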